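# The Limits of Unbiased Mutation for a Randomly Moving Optimum, and How Crossover Overcomes Them

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the optimum of OneMax moves to a random neighbor with probability $p$ per iteration, the (1+1) EA has a polynomial runtime only for $p=O(\ln(n)/n)$. We show that no algorithm based on unbiased mutation can pass this threshold.

More generally, let the optimum be changed in each step by an independent mask from a permutation-invariant distribution. We define an explicit parameter $\Lambda$ of this distribution and prove, for $\Lambda=o(n)$, that every algorithm creating one search point per step by unbiased mutation needs $(ne^{\Lambda})^{1-o(1)}$ steps in expectation. This holds for all fitness functions with a unique optimum, with unlimited memory, and even if the current optimum is known to the algorithm. Randomized local search matches the bound on OneMax, provided that masks flipping more than $n/2$ bits have probability $o(1/n)$.

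Crossover breaks the barrier. On OneMax, a suitably parameterized $(1+(\lambda,\lambda))$ GA stays polynomial for $p=O(\sqrt{\ln(n)/n})$. A second genetic algorithm needs $O(n\ln n)$ evaluations at a rate where mutation needs $e^{\Omega(n/\ln n)}$.

Finally, for OneMax with 1-bit dynamics and Gaussian noise of variance $\sigma^2$, we determine the exact exponent of mutation-based search as long as this exponent is $o(n/((1+\sigma^2)\ln n))$. The effects of noise and dynamics multiply.

## KEYWORDS

Dynamic optimization; noisy optimization; runtime analysis; black-box complexity; crossover

## 1 INTRODUCTION

A common reason for using evolutionary algorithms (EAs) is the hope that they cope well with changing and uncertain problems. Many mechanisms are meant to support this, among them large populations, archives of old solutions, diversity preservation, hypermutation and random immigrants.

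Most of what is proven about a randomly moving optimum concerns the (1+1) EA. Droste [8, 9] showed that it tolerates about $\ln(n)/n$ bit changes per iteration on OneMax, and no more. Dang-Nhu, Dardinier, Doerr, Izacard and Nogneng [4] gave upper bounds for arbitrary distributions of changes and for general noise. They explain the success of the algorithm by rare quiet phases in which it makes unusually fast progress. This leaves open whether the low tolerance is a defect of one minimal algorithm, and which ingredients of an EA would remove it.

We answer this question for dynamics that treat all bit positions alike. Among algorithms that use only unbiased mutation, none of the above mechanisms helps: in the subexponential range, none improves even the leading constant of the logarithm of the runtime over randomized local search (RLS). Crossover, in contrast, raises the tolerable rate of change from order $\ln(n)/n$ to at least order $1/\ln n$.

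Our method is a converse to that of [4]. It turns a bound on the probability of fast progress towards a *fixed* optimum into a lower bound for the dynamic problem. The obstacle is that an algorithm may store exponentially many points and wait for the optimum to move towards one of them. Single moves can indeed be anticipated, for example by storing all neighbors of a point. We therefore group the moves into long blocks and show that no archive can anticipate a significant part of a block.

The method also covers dynamics and noise acting together. Here two disturbances that are each harmless can jointly force a superpolynomial runtime.

*Organization of the paper:* Section 2 treats dynamic optimization with exact fitness values, and Section 3 adds noise. Both sections start with earlier work and a summary of the results, followed by the precise statements and proofs.

## 2 DYNAMIC OPTIMIZATION

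We use the model of [4], in which the optimum is XORed in each step with a mask drawn from a distribution $D$. In the *1-bit dynamics*, the mask has a single random one with probability $p$ and is zero otherwise. In the *bitwise dynamics*, its bits are one independently with probability $p'$.

### 2.1 Previous Work and Our Results

#### 2.1.1 Previous Works

The (1+1) EA is polynomial on OneMax exactly for $p=O(\ln(n)/n)$ [8] and for $p'=O(\ln(n)/n^2)$ [9]. For $p=c\ln(n)/n$, Droste's upper bound is $n^{1+ec+o(1)}$. The bound for the bitwise dynamics was improved in [18] and [4].

The closest earlier lower bounds are due to Chen et al. [2]. For any function with a unique optimum, they show that no schedule of mutation rates in $[0,1-1/\log n]$ saves the (1+1) EA when $p'=\omega(\ln(n)/n^2)$. For the $(1+\lambda)$ EA with polynomial $\lambda$, they show the same when $p'=\omega(\ln(n)/n)$ per generation. Both algorithms keep a single parent. Dang, Jansen and Lehre [3] prove that populations can be essential for staying inside a large moving region. Our results show that the situation is different for finding a single moving point.

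The unbiased black-box model is due to Lehre and Witt [20]. On static OneMax, RLS is optimal among unary unbiased algorithms up to lower-order terms [6].

Exponential gains from crossover are known for functions constructed to exhibit them [17]. Experiments show benefits of crossover on dynamic linear functions [21], but there only the weights change and the optimum is fixed; see also [14]. MacKay [22] argues heuristically that recombination raises the tolerable per-bit mutation rate of a population from order $1/n$ to order $1/\sqrt n$.

#### 2.1.2 Our Results

Write $|u|$ for the number of ones of $u\in\{0,1\}^n$. Since one mutation can complement a string, the relevant size of a mask is $\|u\|=\min\{|u|,n-|u|\}$. For $m\sim D$, define
$$\varphi(w)=E\big[1-(1-w)^{\|m\|}\big],\qquad \Lambda=n\int_0^1\min\Big\{1,\frac{\varphi(w)}{w}\Big\}\,dw .$$
If $E\|m\|\le1$, then $\Lambda=nE[H_{\|m\|}]$, where $H_k$ is the $k$-th harmonic number. Thus $\Lambda=pn$ for the 1-bit dynamics, and $\Lambda=(1+o(1))p'n^2$ for the bitwise dynamics with $p'=o(1/n)$.

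Let $D$ be permutation-invariant, with $\Lambda=o(n)$ and $\Pr[|m|>n/2]=o(1/n)$. Our main result (Theorems 6 and 8) is that the best expected runtime of a mutation-based algorithm on dynamic OneMax is
$$\big(ne^{\Lambda}\big)^{1\pm o(1)},$$
and that RLS achieves it. For $p=c\ln(n)/n$, this is $n^{1+c\pm o(1)}$.

Theorems 10 and 11 give the following comparison for the 1-bit dynamics, where $c>0$ is a sufficiently small constant.

| Rate $p$ | Best mutation-based algorithm | With crossover |
|---|---|---|
| $c/\sqrt n$ | $e^{\Theta(\sqrt n)}$ | $O(n^{3/2})$, $(1+(\lambda,\lambda))$ GA |
| $\Theta(\sqrt{\ln(n)/n})$ | $e^{\Theta(\sqrt{n\ln n})}$ | $n^{O(1)}$, $(1+(\lambda,\lambda))$ GA |
| $c/\ln n$ | $e^{\Theta(n/\ln n)}$ | $O(n\ln n)$, halving GA |

### 2.2 Runtime Analysis for Mutation-Based Algorithms

#### 2.2.1 Precise Description of the Model

A random string, or its distribution, is *unbiased* if it is invariant under permutations of the positions. Throughout Section 2.2, $D$ is unbiased.

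The initial optimum $z_0$ is arbitrary. Step $t\ge1$ begins with the move $z_t=z_{t-1}\oplus m_t$, where $m_t\sim D$ is independent of everything before. The fitness function of step $t$ has the unique optimum $z_t$. For dynamic OneMax, it is $x\mapsto n-|x\oplus z_t|$.

**Definition 1.** *A* mutation-based algorithm *starts with a uniformly random $x_0$. In step $t$, it chooses a parent from the archive $A_{t-1}=\{x_0,\dots,x_{t-1}\}$ and a radius $r\in[0..n]$. It creates $x_t$ by flipping a uniformly random set of $r$ positions of the parent. Both choices may be randomized and may depend on the whole history, including $z_0,\dots,z_t$.*

Every unary unbiased operator is a random choice of a radius [6]. The definition thus covers arbitrary selection, memory and diversity mechanisms, adaptive mutation rates, and random immigrants.

The runtime $T$ is the first step $t$ in which $z_t$ is evaluated. As in [4, 8], re-evaluating old points takes no extra step in this subsection. The lower bounds use only that $z_T\in A_T$.

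In the proofs, $\varepsilon\in(0,1/20)$ is a constant, $n$ is sufficiently large, and
$$\eta_0=e^{-1/\varepsilon^3},\qquad \delta=\varepsilon\eta_0^2/4,\qquad \gamma=e^{-\varepsilon(1+2\varepsilon)} .$$
Implicit constants may depend on $\varepsilon$, except in $O(\varepsilon)$. For an integer $\kappa\le\delta n$ to be chosen, we measure the quality of an archive by
$$K(A,z)=\min\Big\{\kappa,\ \min_{x\in A}\|x\oplus z\|\Big\}.$$
Since $\varphi$ is nondecreasing and concave with $\varphi(0)=0$, the ratio $\varphi(w)/w$ is nonincreasing. In particular, $n\varphi(1)\le\Lambda$, where $\varphi(1)=\Pr[\|m\|>0]$.

#### 2.2.2 Fast Progress Towards a Fixed Optimum Is Rare

A counting argument handles all radii at once.

**Lemma 2.** *Let $1\le j\le k\le n/4$ and $\|u\|\ge k$, and let $v$ be unbiased. Then*
$$\Pr[\|u\oplus v\|=k-j]\le\Big(\frac{k}{n-k}\Big)^j .$$

*Proof.* Let $S_i=\{y:\|y\|=i\}$. The probability $\Pr[y\oplus v\in S_{k-j}]$ is the same for all $y\in S_{\|u\|}$, and its sum over all $y\in\{0,1\}^n$ is $|S_{k-j}|$. Hence it is at most
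$$\frac{|S_{k-j}|}{|S_{\|u\|}|}\le\binom n{k-j}\Big/\binom nk\le\Big(\frac k{n-k}\Big)^j.\qquad\square$$

Taking $k=\lceil2\delta n\rceil$ and summing, we obtain
$$\|u\|\ge2\delta n\quad\Longrightarrow\quad\Pr[\|u\oplus v\|<\delta n]\le e^{-\delta n}.\tag{1}$$

**Lemma 3.** *Fix $z$, and let $A'$ arise from $A$ by at most $\varepsilon n$ adaptively chosen mutations. For $0<w\le1-\varepsilon$,*
$$E\big[(1-w)^{K(A',z)}\big]\le(1-\gamma w)^{K(A,z)} .$$

*Proof.* Consider one mutation, which changes the value of $K$ from $k$ to $k'$. Put $\theta=1-w$ and $q=k/(n-k)\le2\delta$. By Lemma 2 and the inequality $\theta^{-j}-1\le jw\theta^{-j}$,
$$E[\theta^{k'-k}]\le1+\sum_{j\ge1}q^j(\theta^{-j}-1)\le1+\frac w\theta\cdot\frac q{(1-q/\theta)^2}\le1+k\,\frac{(1+\varepsilon)w}{\theta n}.$$
Bernoulli's inequality gives $E[\theta^{k'}]\le\big(1-w(1-\frac{1+\varepsilon}n)\big)^k$. Apply this backwards through the mutations and use $(1-\frac{1+\varepsilon}n)^{\varepsilon n}\ge\gamma$. $\square$

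#### 2.2.3 An Archive Cannot Anticipate a Block of Changes

A union bound over an archive of $N$ points would lose a factor of $N$. The next lemma loses only a small power of $N$.

**Lemma 4.** *Let $1\le|A|\le N$ and $z'=z\oplus m_1\oplus\dots\oplus m_L$, with independent $m_i\sim D$. For $0<w\le1-\varepsilon$,*
$$E\big[(1-w)^{K(A,z')}\big]\le N^{\varepsilon^2w}\,e^{-(1-2\varepsilon)L\varphi(w)}\,(1-w)^{K(A,z)}+e^{-w\kappa}+3LNe^{-\delta n}.$$

*Proof.* We first show that small masks hardly cancel. Let $\|u\|=k$, and let $v$ be uniform among the strings with a given number of ones, with $\|v\|=s$. If $k,s\le2\delta n$, then
$$E\big[\eta^{\|u\oplus v\|}\big]\le\eta^{k+(1-\varepsilon)s}\qquad\text{for all }\eta\in[\eta_0,1].\tag{2}$$
After complementing, we may assume $|u|=k$ and $|v|=s$. Then $\|u\oplus v\|=k+s-2X$ with $X$ hypergeometric. For convex functions of the sum, sampling with replacement gives at least the expectation of sampling without replacement [16]. Hence
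$$E[\eta^{-2X}]\le\exp\big(2\delta s(\eta^{-2}-1)\big)\le\eta^{-4\delta s/\eta^2}\le\eta^{-\varepsilon s},$$
which proves (2).

Next we dispose of large masks. Put $\theta=1-w$, $M_i=m_1\oplus\dots\oplus m_i$ and $M=M_L$. Let $\mathcal G$ be the event that all $\|m_i\|$ and $\|M_i\|$ are at most $2\delta n$, and let $A^*=\{x\in A:\|x\oplus z\|\le2\delta n\}$.

Fix $x\in A$ and $u=x\oplus z$. Permuting $u$ at random does not change the joint law of $\|u\|$, $\|u\oplus M\|$ and all $\|m_i\|,\|M_i\|$. After this permutation, $u\oplus M$ is the XOR of any one of the strings $u,m_i,M_i$ with an independent unbiased string. By (1), the probability that one of these $2L+1$ strings has size above $2\delta n$ while $\|u\oplus M\|<\delta n$ is at most $3Le^{-\delta n}$. A union bound over $x$ yields
$$E\big[\theta^{K(A,z')}\big]\le\theta^\kappa+3LNe^{-\delta n}+E\Big[\mathbf 1_{\mathcal G}\max_{x\in A^*}\theta^{\|x\oplus z'\|}\Big],$$
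where an empty maximum is zero.

The event $\mathcal G$ is invariant under permuting the positions of all masks simultaneously. So, given $\mathcal G$ and $|M|$, the string $M$ is uniform. Let $\alpha=1/(\varepsilon^2w)\ge1$. Since $-\ln(1-w)\le w/\varepsilon$, we have $\theta^\alpha\ge\eta_0$. Conditionally on $\mathcal G$ and $|M|$, Jensen's inequality and (2) give
$$E\Big[\max_{x\in A^*}\theta^{\|x\oplus z'\|}\Big]\le\Big(\sum_{x\in A^*}E\big[\theta^{\alpha\|x\oplus z'\|}\big]\Big)^{1/\alpha}\le N^{1/\alpha}\,\theta^{K(A,z)+(1-\varepsilon)\|M\|}.$$
Finally, apply (2) with $\eta=\theta^{1-\varepsilon}$ to each of the $L$ masks, and use Jensen's inequality again:
$$E\big[\mathbf 1_{\mathcal G}\,\theta^{(1-\varepsilon)\|M\|}\big]\le E\big[\theta^{(1-\varepsilon)^2\|m\|}\big]^L\le(1-\varphi(w))^{(1-\varepsilon)^2L}\le e^{-(1-2\varepsilon)L\varphi(w)}.\qquad\square$$

#### 2.2.4 Lower Bound on the Hitting Time

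We now alternate the two estimates, going backwards in time. The statement contains a speed $\rho$ and a loss factor $\Gamma$. Both equal 1 here, and other values are needed in Section 3.

**Theorem 5.** *Let $0<\rho\le1$, $\ln(n/\rho)\le B=o(n)$ and $L=\lfloor\varepsilon n/\rho\rfloor$. Let $\kappa\le\delta n$, $a\le\varepsilon$ and $\Gamma\ge1$ satisfy $a\kappa\ge5B$ and $\ln(\Gamma)\ln(1/a)=o(B)$. Suppose that for all $0\le s\le t\le s+L$ and $w\in[a,1-\varepsilon]$,*
$$E\big[(1-w)^{K(A_t,z_t)}\ \big|\ \text{history up to step }s,\ m_{s+1},\dots,m_t\big]\le\Gamma\,(1-\gamma w)^{K(A_s,z_t)}.\tag{3}$$
*Put $I=\frac n\rho\int_a^{1-3\varepsilon}\frac{\varphi(w)}w\,dw$.*

*(i) For $t\le2e^B$,*
$$\Pr[K(A_t,z_t)=0]\le\mathbf 1_{\{t>L\}}\,e^{-(1-5\varepsilon)I+3\varepsilon B}+e^{-4B}.$$

*(ii) If also $n\varphi(1)/\rho\le B$, then for $1\le t\le e^B$,*
$$\Pr[T\le t]\le\frac{t\rho}n\,e^{-(1-5\varepsilon)I+6\varepsilon B}+e^{-2B}.$$

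*Proof.* (i) All archives involved have at most $N=e^{2B}$ points. Put
$$w_j=(1-\varepsilon)\gamma^j,\qquad t_j=t-jL,\qquad V_j=E\big[(1-w_j)^{K(A_{t_j},z_{t_j})}\big].$$
The probability in question is at most $V_0$. Let $J$ be the largest index with $w_J\ge a$. Then $1\le J\le\ln(1/a)/\varepsilon=O(\ln n)$.

If $j<J$ and $t_j>L$, then (3) and Lemma 4 give
$$V_j\le\Gamma\Big(N^{\varepsilon^2w_{j+1}}e^{-(1-2\varepsilon)L\varphi(w_{j+1})}V_{j+1}+2e^{-5B}\Big).$$
If $j<J$ and $0\le t_j\le L$, we use (3) with $s=0$. As $x_0$ is uniform, $K(A_0,z_{t_j})=\kappa$ except with probability $e^{-\delta n}$. Hence $V_j\le2\Gamma e^{-5B}$.

Unroll the recursion until either the second case occurs or we reach $V_J\le1$. Since $\sum_{j\ge1}w_j\le1/\varepsilon$, the factors $\Gamma N^{\varepsilon^2w_j}$ have product at most $\Gamma^JN^\varepsilon\le e^{3\varepsilon B}$. The additive terms therefore contribute at most $e^{-4B}$. A further term appears only if we reach $V_J$, which requires $t>L$. For this term, the monotonicity of $\varphi$ and $w_1\ge1-3\varepsilon$ give
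$$(1-2\varepsilon)L\sum_{j=1}^J\varphi(w_j)\ge\frac{(1-2\varepsilon)L}{\ln(1/\gamma)}\int_{w_{J+1}}^{w_1}\frac{\varphi(w)}w\,dw\ge(1-5\varepsilon)I .$$

(ii) We use a quiet phase, as in [4]. Split time into the blocks $[0,L],(L,2L],\dots$. If $T$ lies in a block and all later masks of that block satisfy $\|m\|=0$, then $K=0$ at its end. Given the history up to $T$, this has probability at least $(1-\varphi(1))^L\ge e^{-2\varepsilon B}$. So the probability that $T$ lies in a given block is at most $e^{2\varepsilon B}$ times the bound in (i) for its endpoint. Besides the first block, at most $t/L$ blocks meet $[0,t]$. Summing proves the claim. $\square$

**Theorem 6.** *Let $D$ be unbiased. Consider any mutation-based algorithm and any fitness functions with unique optima $z_t$.*

*(i) If $\Lambda=o(n)$, then for every constant $\varepsilon'>0$, all large $n$ and all $t\ge1$,*
$$\Pr[T\le t]\le t\,\big(ne^\Lambda\big)^{-(1-\varepsilon')}.$$
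*In particular, $E[T]\ge(ne^\Lambda)^{1-o(1)}$.*

*(ii) If $\Lambda=\Omega(n)$, then $E[T]=e^{\Omega(n)}$.*

*Proof.* Conditioning on the masks does not affect the law of a mutation. By Lemma 3, condition (3) thus holds with $\rho=\Gamma=1$. We take $\kappa=\lfloor\delta n\rfloor$ and $a=5B/\kappa=o(1)$, with $B$ chosen below. The function $\psi(w)=\min\{1,\varphi(w)/w\}$ is nonincreasing, so
$$I\ge(1-3\varepsilon)\Lambda-n\int_0^a\psi(w)\,dw.\tag{4}$$

(i) Let $B=\Lambda+\ln n$ and $\ell=\ln(1/a)$, which tends to infinity. For $w\ge a$, we have $\psi(w)\ge\min\{a,\varphi(a)\}/w$. Hence
$$an\ge\Lambda\ge n\ell\min\{a,\varphi(a)\},$$
and so $\varphi(a)\le a/\ell$. It follows that
$$n\int_0^a\psi(w)\,dw\le n\int_0^a\min\Big\{1,\frac a{\ell w}\Big\}\,dw=an\,\frac{1+\ln\ell}\ell=o(B).$$
By (4) and Theorem 5(ii), $\Pr[T\le t]\le te^{-(1-15\varepsilon)B}$ for $t\le e^B$. For larger $t$, this is trivial.

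(ii) For every $B$ with $\ln n\le B=o(n)$, inequality (4) gives $I=\Omega(n)$. Summing Theorem 5(i) over $t\le e^B$ shows $\Pr[T\le e^B]=o(1)$. If $\ln E[T]=o(n)$ held along a subsequence, the choice $B=\max\{\ln n,2\ln E[T]\}$ would contradict Markov's inequality. $\square$

#### 2.2.5 A Matching Upper Bound

We use the additive drift theorem [15]: a bounded nonnegative potential that starts at most at $g$, and decreases by at least $d$ per step in expectation while positive, reaches zero in expected time at most $g/d$. The following potentials come from the classical first-passage recursions for queues with many servers. Each wrong bit plays the role of a customer.

**Lemma 7.** *Let $(Y_t)$ be a process in $[0..n]$, and let $T_0$ be its hitting time of $0$. The following hypotheses are conditional on the past.*

*(i) Suppose $\Pr[Y_{t+1}<Y_t]\ge\beta Y_t$ and $\Pr[Y_{t+1}\ge Y_t+j]\le s_j$ for $j\in[1..n]$. Put $\chi(w)=\sum_js_j(1-w)^{j-1}$. Then for $0\le a<1$,*
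$$E[T_0]\le\frac{H_n}{\beta(1-a)^n}\exp\Big(\frac1\beta\int_a^1\chi(w)\,dw\Big).$$

*(ii) Suppose $\Pr[Y_{t+1}<Y_t]\ge\beta\min\{Y_t,\nu\}$ and $E[(Y_{t+1}-Y_t)^+]\le\mu\le\beta\nu/2$ for an integer $\nu\ge1$. Then*
$$E[T_0]\le\frac2\beta\Big(H_\nu+\frac n\nu\Big)e^{\mu/\beta}.$$

*Proof.* In both cases, the potential of state $k$ is $g_1+\dots+g_k$.

(i) Let $F(w)=\exp(\frac1\beta\int_a^w\chi)$ and $g_k=\frac1\beta\int_a^1(1-w)^{k-1}F(w)\,dw$. Integration by parts gives
$$\beta kg_k=(1-a)^k+\sum_js_jg_{k+j}.$$
So the drift is at least $(1-a)^n$. Moreover, $g_k\le F(1)/(\beta k)$.

(ii) Let $g_k=1/(\beta\nu-\mu)$ for $k\ge\nu$, and $g_k=(1+\mu g_{k+1})/(\beta k)$ for $k<\nu$. Then $\beta\min\{k,\nu\}g_k=1+\mu g_{k+1}$ for all $k$. By downward induction, $g_k$ is nonincreasing. Hence the drift is at least 1, and $g_k\le g_1/\min\{k,\nu\}$. Unrolling the recursion gives
$$g_1\le\frac2\beta\sum_{j=1}^\nu\frac{(\mu/\beta)^{j-1}}{j!}\le\frac2\beta e^{\mu/\beta}.\qquad\square$$

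RLS flips one random bit of its current point and keeps the offspring if it is at least as fit.

**Theorem 8.** *If $\Lambda=o(n)$ and $\Pr[|m|>n/2]=o(1/n)$, then RLS on dynamic OneMax satisfies $E[T]\le(ne^\Lambda)^{1+o(1)}$.*

*Proof.* Let $Y_t$ be the Hamming distance from the current point to $z_t$ after step $t$. We have $\Pr[m\ne0]\le\Lambda/n+o(1/n)=o(1)$. So Lemma 7(i) applies with $\beta=\Pr[m=0]/n=(1-o(1))/n$ and $s_j=\Pr[|m|\ge j]$. Here $\chi(w)=E[1-(1-w)^{|m|}]/w$.

Choose $a\ge0$ such that $\varphi(w)\ge w$ on $(0,a)$ and $\varphi(w)\le w$ on $(a,1]$. Then $a\le\Lambda/n=o(1)$ and
$$an+n\int_a^1\chi(w)\,dw\le\Lambda+nH_n\Pr[|m|>n/2]=\Lambda+o(\ln n).$$
Since $(1-a)^{-n}=e^{(1+o(1))an}$, the claim follows. $\square$

Applying Theorems 6 and 8 along subsequences gives the polynomial range.

**Corollary 9.** *Let $D$ be unbiased with $\Pr[|m|>n/2]=o(1/n)$. Some mutation-based algorithm has polynomial expected runtime on dynamic OneMax if and only if $\Lambda=O(\ln n)$.*

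### 2.3 Runtime Analysis for Algorithms with Crossover

In this subsection, $D$ is arbitrary and $E_D=E|m|$. We also use a stricter clock: every evaluation, including every re-evaluation, takes one step. The optimum may thus move in the middle of a generation. A generation is *quiet* if all its masks are zero.

#### 2.3.1 The $(1+(\lambda,\lambda))$ GA

We consider the algorithm of Doerr, Doerr and Ebel [5] with its standard parameters and one re-evaluation per generation. With parent $x$, a generation runs as follows.

1. Draw $r\sim\mathrm{Bin}(n,\lambda/n)$ and evaluate $\lambda$ mutants of $x$ of radius $r$. Let $x'$ be one with the best value.
2. Evaluate $\lambda$ offspring, each taking every bit from $x'$ with probability $1/\lambda$ and from $x$ otherwise. Let $y$ be one with the best value.
3. Replace $x$ by $y$ if the value of $y$ is at least the stored value of $x$. Re-evaluate the survivor and store its value.

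**Theorem 10.** *There is an absolute constant $c>0$ such that, for integers $2\le\lambda\le\sqrt n$ with $\lambda E_D\le c$, the $(1+(\lambda,\lambda))$ GA on dynamic OneMax satisfies*
$$E[T]=O\Big(n\lambda+\frac{n\ln n}\lambda\Big)\,e^{O(nE_D/\lambda)} .$$
*In particular, $\lambda=\lfloor\sqrt n\rfloor$ gives $O(n^{3/2})$ if $E_D\le c/\sqrt n$. A suitable $\lambda=\Theta(\sqrt{n/\ln n})$ gives a polynomial bound if $E_D=O(\sqrt{\ln(n)/n})$.*

*Proof.* Let $Y$ be the Hamming distance from the parent to the optimum at the end of a generation. It is determined by the stored value, and $Y=0$ means that the optimum has been evaluated. An accepted offspring had distance at most $Y$ when it was evaluated. So $Y$ grows in a generation by at most the total number of ones in its masks, whose expectation is at most $\mu=3\lambda E_D$.

For a quiet generation with $Y=k\ge1$, we recall the progress estimate of [5].

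- The radius has mean and median $\lambda$, so $\lambda\le r\le4\lambda$ with probability at least $1/4$.
- In this case, some mutant corrects a wrong bit with probability at least $1-(1-k/n)^{\lambda^2}\ge\frac12\min\{1,k\lambda^2/n\}$. All mutants have the same radius, so then $x'$ corrects one too.
- A crossover offspring inherits this change and no other with probability at least $\frac1\lambda(1-\frac1\lambda)^{4\lambda}\ge\frac1{256\lambda}$. So some offspring does with probability at least $1/512$.

Hence $Y$ decreases with probability at least $c_0\min\{1,k\lambda^2/n\}$, where $c_0=2^{-12}$.

Take $c=c_0/24$. A generation is then quiet with probability at least $1/2$. For $\beta=c_0\lambda^2/(2n)$ and $\nu=\lfloor n/\lambda^2\rfloor$, we have $\mu\le c_0/8\le\beta\nu/2$. Lemma 7(ii) bounds the expected number of generations, each of which takes $2\lambda+1$ steps. $\square$

#### 2.3.2 Repeated Crossover

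Repeating the crossover with the parent tolerates much faster dynamics. We use the half-uniform crossover of Eshelman [10]. It splits the positions in which two strings differ into two random halves and returns the two complementary offspring. Binary search by unbiased recombination goes back to [7].

Let $j=\lfloor\log_2n\rfloor$. A generation of the *halving GA* first creates a mutant $y$ of $x$ of radius $2^j$. Then, $j$ times, it crosses $x$ with $y$ and replaces $y$ by the fitter of the two offspring. It ends with step 3 above.

**Theorem 11.** *If $E_D\le1/(8\log_2n+8)$, then the halving GA on dynamic OneMax satisfies $E[T]=O(n\ln n)$.*

*Proof.* A generation takes $2j+2$ steps. With $Y$ as before, the expected increase $E[(Y'-Y)^+]$ in a generation is at most $(2j+2)E_D\le1/4$. The generation is quiet with probability at least $3/4$.

Consider a quiet generation with $Y\ge1$. The mutant corrects a wrong bit with probability at least $2^j/n\ge1/2$. The two offspring of a crossover are equally far from $x$, so the fitter one retains at least one correction. After $j$ crossovers, $y$ is an improving neighbor of $x$. The drift of $Y$ is therefore at least $3/8-1/4$, and $8n$ generations suffice in expectation. $\square$

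## 3 NOISY DYNAMIC OPTIMIZATION

We now assume that the optimum moves and that, at the same time, every fitness value is disturbed.

### 3.1 Previous Work and Our Results

#### 3.1.1 Previous Work

For a fixed optimum, the (1+1) EA tolerates only little noise [4, 13]. Populations [1, 13] and estimation-of-distribution algorithms [12] tolerate much more. Gaussian noise of polynomial variance can be removed in polynomial time by averaging. With a moving optimum, averaging has a price, since the optimum moves on in the meantime. The analysis in [4] treats the two disturbances separately, and we know of no runtime analysis of their combination on OneMax.

Our upper bound uses the sequential test that Lai, Poor, Xin and Georgiadis [19] proved optimal for finding one atypical sequence among many independent ones. Their theorem does not give our lower bound, because an EA can build trees of mutants whose fitness values are dependent.

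#### 3.1.2 Our Results

For Gaussian noise of variance $\sigma^2>0$, let
$$\rho=\exp\Big(-2\sum_{j\ge1}\frac{\Phi(-\sqrt j/\sigma)}j\Big),$$
where $\Phi$ is the standard normal distribution function. Splitting the sum at $j=\sigma^2$ shows $\rho=\Theta(1/(1+\sigma^2))$. For the 1-bit dynamics, put
$$B=\frac{pn}\rho+\ln\frac n\rho .$$
Theorem 15 states that the best expected runtime of a mutation-based algorithm on OneMax is $e^{(1\pm o(1))B}$, provided that $B=o(\rho n/\ln n)$. Noise thus multiplies the exponent $pn$ by $1/\rho$.

For example, let $p=1/n$ and $\sigma^2=n^{1/3}$. Either disturbance alone permits a runtime of at most $n^{4/3+o(1)}$. Together they force $e^{\Theta(n^{1/3})}$, whereas $O(n^{4/3}\ln^2n)$ evaluations suffice with crossover (Corollary 16).

#### 3.1.3 Noise Model

In step $t$, only $x_t$ is evaluated, and the algorithm observes $n-|x_t\oplus z_t|$ plus independent $\mathcal N(0,\sigma^2)$ noise. A re-evaluation is a mutation of radius 0. We restrict Definition 1 to the usual black-box setting [20]: the index of the parent and the radius depend only on the observed values, earlier choices and fresh randomness.

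Let $P_0$ and $P_1$ be the laws of a sequence of independent $\mathcal N(-1,\sigma^2)$ and $\mathcal N(1,\sigma^2)$ variables, respectively. Let $\ell_j$ be the likelihood ratio of $P_1$ to $P_0$ after $j$ observations. Let $\tau=\inf\{j\ge1:\ell_j\le1\}$, which is the first time at which the sum $S_j$ of the observations is nonpositive. Classical random walk identities [11, Section XII.7] state that
$$P_1[\tau=\infty]=\exp\Big(-\sum_{j\ge1}\frac{P_1[S_j\le0]}j\Big),\qquad E_0[\tau]=\exp\Big(\sum_{j\ge1}\frac{P_0[S_j>0]}j\Big).$$
Hence
$$\rho=P_1[\tau=\infty]\,/\,E_0[\tau].\tag{5}$$

### 3.2 Optimization of Noisy Dynamic OneMax Functions

#### 3.2.1 The Cost of Recognizing an Improvement

The following potential measures the evidence that a mutation was beneficial. One evaluation raises it by at most $\rho$ in expectation.

**Lemma 12.** *Let $X$ have the law of $\ell_1$ under $P_0$. There is a function $h\ge0$ on $(0,\infty)$ with $h(1)=0$, with $h(\ell)\ge\ell-1-\ln\ell$ for $\ell\ge1$, and with $E[h(\ell X)]\le h(\ell)+\rho$ for all $\ell$.*

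*Proof.* Let $W$ be independent of $X$, with the law of $\sup_{j\ge0}\ell_j$ under $P_0$. Put $u(\ell)=E[\min\{\ell,W\}]$ and $h(\ell)=\ell-u(\ell)$. Since $W\ge1$, we have $u(\ell)=\ell$ for $\ell\le1$. The maximal inequality $\Pr[W\ge y]\le1/y$ gives $u(\ell)\le1+\ln\ell$ for $\ell\ge1$.

By the symmetry of the two hypotheses, $E[Xg(1/X)]=E[g(X)]$ for every $g\ge0$. Hence
$$E[u(\ell X)]=E[X\min\{\ell,W/X\}]=E[\min\{\ell,XW\}].$$
Since $W$ has the law of $\max\{1,XW\}$,
$$u(\ell)-E[u(\ell X)]\le\rho':=E[(1-XW)^+],$$
with equality for $\ell\ge1$. As $E[X]=1$, it remains to show $\rho'=\rho$.

The equality case gives $E_0[u(\ell_{\tau\wedge t})]=1-\rho'E_0[\tau\wedge t]$. The variables on the left are dominated by $1+\ln\sup_j\ell_j$, which is integrable. Letting $t\to\infty$ yields
$$1-\rho'E_0[\tau]=E_0[\ell_\tau]=P_1[\tau<\infty].$$
By (5), $\rho'=\rho$. $\square$

Fix a constant $U=U(\varepsilon)>1$ with $\ell\le(1+\varepsilon)(\ell-1-\ln\ell)$ for all $\ell\ge U$.

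#### 3.2.2 Fast Progress Under Noise Is Rare

To verify (3), condition on the history before a block and on the masks of the block. Let $z$ be the optimum at its end, and write $d(x)=\|x\oplus z\|$. We follow the run through an observer who knows all optima of the block and sees all choices and noisy values of the algorithm.

The block is divided into *stages*. A stage starts at a *level* $k\in[1..\kappa]$ such that all existing points are known to the observer and satisfy $d\ge k$. Put $q=k/n$.

During the stage, the observer assigns to each point $x$ a *shadow* $\hat x$. A point is either *public*, with $\hat x=x$, or belongs to one *closed trial*. Initially all points are public. A mutation of a parent $y$ with radius $r$ is handled as follows.

- If $y$ is public, $d(y)=k$ and $r\in\{1,n-1\}$, a new closed trial begins. Of the $n$ possible mutation masks, $k$ decrease $d$ and the others increase it. The observer sees a uniform mask $v^-$ of the first kind and a uniform mask $v^+$ of the second. A hidden flag is on with probability $q$. The offspring is $y\oplus v^-$ if the flag is on, and $y\oplus v^+$ otherwise. Its shadow is $y\oplus v^+$.
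- Otherwise, the observer sees the mutation mask $v$. The offspring has shadow $\hat y\oplus v$. It is public if $y$ is, and belongs to the trial of $y$ if not.

After a point $x$ of a closed trial is evaluated, the observer updates the likelihood ratio of "on" to "off" for this trial. If the ratio is at least $U$, or if $d(\hat x)\le k$, the trial is *opened* and its flag is shown. If the flag is off, all points of the trial become public. If it is on, we speak of a *detection*. A new shadow with $d<k$ is an *accident*.

The stage ends at the first detection or accident. Then all points are revealed, and the next level is $\min\{k-1,d(x)\}$, where $x$ is the last point created.

This construction does not change the law of the run, and it has three properties.

1. If a flag is on, each point of its trial differs from its shadow in two known positions. The two possible fitness values thus differ by $0$ or $\pm2$.
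2. Before each step, public points have $d\ge k$ and shadows in closed trials have $d\ge k+1$. Hence all points have $d\ge k-1$, and the next level is a valid lower bound on $d$.
3. Each observation involves at most one closed trial. So, given the observer's knowledge, a closed trial with ratio $\ell<U$ has its flag on with probability $q\ell/(1-q+q\ell)\le2Uq$.

**Lemma 13.** *Let $\kappa=o(\rho n)$. The following hold in every stage.*

*(i) With probability at least $e^{-(1+2\varepsilon)\rho qt}$, no detection occurs within the first $t$ steps of the stage.*

*(ii) In each step, given the observer's knowledge, an accident has probability $O(q^2)$. For $i\ge2$, the new point has $d\le k-i$ with probability at most $4U(3q)^i$.*

*Proof.* (i) Stop the observer's process at an accident or after $t$ steps. Let $Q$ be its law when all flags are off. Write $\ell^{(i)}$ for the ratio of trial $i$, frozen when the trial is opened. On the event of no detection, the true law has density
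$$\prod_i\big(1-q+q\,\ell^{(i)}\mathbf 1_{\{i\text{ closed}\}}\big)$$
with respect to $Q$. Under $Q$, there is never a detection, and $\sum_i(\ell^{(i)}-1)$ is a martingale. By Jensen's inequality and $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\ln\Pr[\text{no detection}]\ge-q\,E_Q\Big[\sum_{i\text{ opened}}\ell^{(i)}\Big]-q^2U^2t.$$

Under $Q$, each step multiplies at most one ratio by an independent copy of $X$. Lemma 12 gives $E_Q[\sum_ih(\ell^{(i)})]\le\rho t$. Trials opened with ratio at least $U$ thus contribute at most $(1+\varepsilon)\rho t$ to the expectation above.

Any other opening requires a shadow to move from $d\ge k+1$ to $d\le k$. By Lemma 2 and $(k+1)/(n-k-1)\le3q$, this has probability at most $6q$ per step. These trials contribute at most $6Uqt$. Since $q=o(\rho)$, claim (i) follows.

(ii) Neither event occurs in a step that begins a trial, so consider any other step. By Lemma 2, the new shadow has $d\le k-i$ with probability at most $2(3q)^i$. The new point differs from its shadow only if the parent lies in a closed trial whose flag is on. In that case, $d(x)\le k-i$ requires $d(\hat x)\le k+2-i$. The mask is independent of the flag, so this has probability at most $2Uq\cdot2(3q)^{i-1}$. The two terms sum to at most $4U(3q)^i$.

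For accidents, it remains to bound the probability of $d(\hat x)=k-1$. If $d(\hat y)\ge k+1$, it is at most $(3q)^2$ by Lemma 2. If $d(\hat y)=k$, then $y$ is public. After complementing, we may assume $|y\oplus z|=k$ and $r\le n/2$, with $r\ne1$. The event then requires $r=2i-1$ for some $i\ge2$, with $i$ flips among the $k$ wrong bits. This has probability at most $\binom{2i-1}iq^i\le16q^2$. $\square$

Lemma 13 lets us compare the level with a process in which $k$ particles die independently at rate about $\rho/n$.

**Lemma 14.** *If $\kappa=o(\rho n)$, then (3) holds with $a=\varepsilon$ and $\Gamma=e^{o(\kappa)}/\varepsilon$.*

*Proof.* Fix $w\in[\varepsilon,1-\varepsilon]$. Put $b=(1+2\varepsilon)\rho/n$ and $\theta_s=1-we^{-bs}$. Suppose that a stage starts at level $k$ with $s\le L$ steps left in the block, and let $K$ be the quality of the final archive. We show by induction on $k$ that
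$$E[\theta_0^K]\le\theta_0^{-1}(1+\xi)^k\theta_s^k\tag{6}$$
for a suitable $\xi=O(\kappa/(\rho n))=o(1)$. This proves the lemma, since $\theta_s\le1-\gamma w$ and $\theta_0\ge\varepsilon$. For $k=0$, (6) is trivial.

Let $k\ge1$. Let $\zeta$ be the step of the detection, with $\zeta=\infty$ if there is none. Let $k'$ be the next level. Call the end of the stage *exceptional* if it is an accident or if $k'\le k-2$. Define $g(t)=\theta_{s-t}^{k-1}$ for $0\le t\le s$, and $g(t)=\theta_0^k$ for $t>s$.

If the stage does not end within the block, then $K\ge k-1$. Otherwise, the induction hypothesis applies. Together,
$$\theta_0E[\theta_0^K]\le(1+\xi)^{k-1}\Big(E[g(\zeta)]+\sum_{t=1}^sE\big[\theta_{s-t}^{k'};\ \text{exceptional end in step }t\big]\Big).$$

The function $g$ is nonincreasing. By Lemma 13(i), we may replace $\zeta$ by an exponential variable of rate $bk$, so
$$E[g(\zeta)]\le\int_0^sbk\,e^{-bkt}\theta_{s-t}^{k-1}\,dt+e^{-bks}\theta_0^k=\theta_s^k .$$
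The equality holds because the integrand is the derivative of $-(e^{-bt}\theta_{s-t})^k$.

By Lemma 13(ii) and $\theta_{s-t}\ge\varepsilon$, the $t$-th exceptional term is $O(q^2)\,\theta_{s-t}^k$. On $[0,L]$, we have $\frac{d}{ds}\ln\theta_s\ge b\varepsilon/2$. Hence the exceptional terms sum to at most
$$O(q^2)\,\theta_s^k\sum_{t\ge1}e^{-\varepsilon bkt/2}=O(q/\rho)\,\theta_s^k\le\xi\theta_s^k .$$
This proves (6). $\square$

#### 3.2.3 Tight Bounds on the Expected Hitting Time

**Theorem 15.** *Consider OneMax with 1-bit dynamics of rate $p$ and Gaussian noise of variance $\sigma^2>0$. Suppose that $B=pn/\rho+\ln(n/\rho)=o(\rho n/\ln n)$. For every constant $\varepsilon'>0$ and all large $n$, the following hold in the model of Section 3.1.3.*

*(i) Every mutation-based algorithm satisfies $\Pr[T\le t]\le te^{-(1-\varepsilon')B}$ for all $t\ge1$.*

*(ii) Some mutation-based algorithm, which knows $\sigma$, satisfies $E[T]\le e^{(1+\varepsilon')B}$.*

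*Proof.* (i) Take $a=\varepsilon$ and $\kappa=\lceil5B/\varepsilon\rceil$. By Lemma 14, Theorem 5 applies with $\Gamma=e^{o(B)}$. Here $\varphi(w)=pw$, so $I=(1-4\varepsilon)pn/\rho$. Theorem 5(ii) gives $\Pr[T\le t]\le te^{-(1-16\varepsilon)B}$.

(ii) Let $R=\lceil16(1+\sigma^2)\ln n\rceil$ and $G=\lceil R/\varepsilon\rceil$. To *estimate* a point, average $R$ evaluations and round to the nearest integer. If the optimum rests meanwhile, the estimate is wrong with probability at most $2n^{-2}$. With current point $x$, one round of the algorithm runs as follows.

1. Estimate $x$, obtaining $\hat f$.
2. For $G$ steps, test independent random neighbors of $x$ one after another. Evaluate each until the mean of its values is at most $\hat f$. Let $y$ be the last neighbor tested.
3. Estimate $x$ and $y$, and keep $y$ if its estimate is larger. Evaluate the survivor once.

A round takes $G+3R+1$ steps. We have $\rho G=\Theta(\ln n)$ and $pG=o(1)$. Let $Y$ be the Hamming distance from the current point to the optimum at the end of a round.

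*Progress.* Let $Y=k$ and $q=k/n$. Suppose that the next round is quiet and its estimates are correct, which has probability $1-o(1)$. Imagine that each test is continued indefinitely. It never ends with probability $qP_1[\tau=\infty]$, and this happens only for an improving neighbor.

Let $N$ be the number of tests started, and let $\pi$ be the probability that one of them never ends. In that case $Y$ decreases. At most one test can be endless, so
$$\pi=q\,P_1[\tau=\infty]\,E[N].$$
The expected length of a test, counted as zero when infinite, is at most $E_0[\tau]$, because $E_1[\tau;\tau<\infty]=E_0[\tau\ell_\tau]\le E_0[\tau]$. If all started tests are finite, their lengths sum to at least $G$. Wald's identity gives $G(1-\pi)\le E[N]E_0[\tau]$. With (5),
$$\pi\ge\frac{q\rho G}{1+q\rho G}.$$
Thus $Y$ decreases with probability at least $\beta\min\{k,\nu\}$, where $\beta=(1-2\varepsilon)\rho G/n$ and $\nu=\lfloor\varepsilon n/(\rho G)\rfloor$.

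*Damage.* Each move of the optimum increases $Y$ by at most one. Accepting a worse neighbor adds one more, and requires a move or a wrong estimate during the two estimates of step 3. The expected positive part of the change of $Y$ is thus at most
$$\mu=p(G+5R+1)+4n^{-2}\le(1+6\varepsilon)pG+4n^{-2}.$$

We have $\mu=o(1)$ and $\beta\nu=\Theta(1)$, so Lemma 7(ii) applies. Multiplying by the length of a round gives
$$E[T]=O\Big(\frac{n\ln n}\rho\Big)\,e^{(1+O(\varepsilon))pn/\rho}.\qquad\square$$

#### 3.2.4 Crossover Under Noise

Modify the halving GA so that it uses estimates from $R=\lceil16(1+\sigma^2)\ln n\rceil$ evaluations in place of single values. It estimates the parent at the start of each generation and evaluates the survivor once at the end.

**Corollary 16.** *For any $D$ with $E_D\le1/(8R(2\log_2n+3))$, this algorithm optimizes dynamic OneMax with Gaussian noise of variance $\sigma^2$ in expected time $O((1+\sigma^2)\,n\ln^2n)$.*

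*Proof.* A generation takes at most $R(2\log_2n+3)$ steps. The total number $S$ of ones in its masks thus satisfies $E[S]\le1/8$. The final candidate is a neighbor of the parent, so $Y$ grows by at most $S+1$.

If $S=0$, all estimates are correct with probability $1-o(1)$. Then $Y$ does not grow, and it decreases with probability at least $1/2$, as in Theorem 11. The drift is at least $7/16-2E[S]-o(1)\ge3/16-o(1)$. Hence $O(n)$ generations suffice in expectation. $\square$
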